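\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\title{A Doubly Exponential Information Scaling Law\\ for Deep Probabilistic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic accounts of deep networks aim to predict the size of a network from the information shared between parts of its input. We study this question for probabilistic Convolutional Arithmetic Circuits (ConvACs) on $N$ variables. We assume that \emph{every one} of the $2^N$ cuts carries at most $C$ bits, meaning that a $C$-bit hidden variable makes its two sides exactly independent. First, we prove that the worst-case size needed for error $1/N$ on binary inputs is $2^{2^{\Theta(C)}}$, for $\log\log N\le C\le\log N$. Secondly, over an alphabet of size $M=N^{O(1)}$, we give a distribution with $C=O(\log N)$ whose exact representation needs size $M^{\Omega(N)}$. Up to the constant in the exponent, this is the size of a full probability table. Finally, we give a distribution whose cuts are all separated by hidden variables of entropy $O(\log^3N)$, while every network of size $2^{cN}$ is at total variation distance at least $1-1/N$ from it. The lower bounds hold for sum-product networks of any depth and architecture.
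\end{abstract}

\section{Introduction}

Information theory has often been proposed as a way to explain deep networks \cite{ST}. ConvACs \cite{CSS} are a natural place to test this proposal, because with nonnegative weights they are explicit latent variable models \cite{Sharir}. Liu \cite{Liu} assumed a bound on the entropy gained in one mixing step and deduced a bound for the whole network. The stated goals were to understand expressive efficiency and to guide network design. These goals call for a law in the opposite direction: \emph{if little information has to pass between the parts of the input, how small can the network be?}

Three lines of work bear on this question. The first concerns signed weights, where the answer is known. The widths of a tensor network on a tree are the ranks across the cuts of that tree \cite{Nisan,Grasedyck}, and entanglement across cuts guides design and controls approximation \cite{Levine,Barthel}. The second proves exponential lower bounds for nonnegative circuits \cite{Valiant,MM,LC,GZ}. Its standard method shows that the target is not a short sum of nonnegative products across balanced cuts, so it says nothing when the cuts are easy. The third examines the limits of cut measures. Answering a question of Nisan, Fournier et al.\ \cite{FMST} showed that nonnegative ranks along one variable order do not characterize monotone branching programs. Draisma et al.\ \cite{DKW} found Boolean functions of three arguments that are easy for each two-party split and hard for three parties. Their bound on the number of boxes is at most the alphabet size of one argument. Neither result excludes a polynomial-size network for distributions over a small alphabet whose cuts are all easy.

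We measure a cut by the smallest hidden variable that makes its sides independent. Write $C_0$ for the logarithm of the number of its values and $C_1$ for its entropy, each maximized over all cuts. Both dominate the mutual information and Wyner's common information \cite{Wyner} of every cut. A lower bound for targets with small $C_0$ or $C_1$ therefore also limits any law based on those quantities.

In this paper we determine the form of the law. First, size doubly exponential in $C_0$ is sufficient and, in the worst case, necessary (Theorem~\ref{thm:law}). Secondly, logarithmic information is compatible with essentially the largest possible size (Theorem~\ref{thm:max}). Finally, a similar gap holds at constant error, and an exponential gap remains as the error tends to one (Theorem~\ref{thm:robust}). The lower bounds are as follows, with error measured in total variation.

\begin{center}
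\begin{tabular}{lllll}
 & alphabet size $M$ & every cut & allowed error & size needed\\ \hline
Theorem~\ref{thm:bits} & $2$ & $C_0=O(\log N)$ & $N^{-O(1)}$ & $2^{N^\alpha}$, any $\alpha<1/2$\\
Theorem~\ref{thm:max} & $N^{O(1)}$ & $C_0=O(\log N)$ & $0$ & $M^{\Omega(N)}$\\
Theorem~\ref{thm:robust}(a) & $N^{O(1)}$ & $C_1=O(\log^2N)$ & a constant & $M^{\Omega(N)}$\\
Theorem~\ref{thm:robust}(b) & $N^{O(1)}$ & $C_1=O(\log^3N)$ & below $1-1/N$ & $2^{\Omega(N)}$
\end{tabular}
\end{center}

To our knowledge, these are the first superpolynomial lower bounds for probabilistic circuits over polynomial-size alphabets in which no cut is hard. In the two middle rows, one can even make all partitions into any fixed number of parts easy.

Section 2 describes tensors and circuits. Section 3 defines the information measures, proves the upper bound, and develops two lower-bound tools. Section 4 proves the scaling law and its extensions, and Section 5 concludes.

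\section{Preliminaries}

\subsection{Tensor Theory}

A distribution $P$ of $X=(x_1,\dots,x_N)\in[M]^N$ is a nonnegative tensor of order $N$. A set $S\subseteq[N]$ defines a \emph{cut}, and the corresponding \emph{matricization} of $P$ has rows $x_S$ and columns $x_{S^c}$. Its \emph{nonnegative rank} is the least $r$ such that $P=\sum_{i=1}^r g_i(x_S)h_i(x_{S^c})$ with $g_i,h_i\ge0$. This is at least its ordinary rank.

Given a partition of $[N]$ into parts $B$, a \emph{product function} has the form $f=\prod_Bf_B(x_B)$ with all $f_B\ge0$. A \emph{product set} is a set whose indicator is a product function. Thresholding each $f_B$ at an independent uniform level in $[0,\max f_B]$ gives a random product set $\mathcal A$ with
\begin{equation}\label{eq:layer}
f=(\max f)\cdot\E\,\one_{\mathcal A}.
\end{equation}

Throughout, $U$ is the uniform distribution, $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base two. In lower bounds, $N$ is sufficiently large in terms of the fixed parameters.

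\subsection{Convolutional Arithmetic Circuits}

The shallow probabilistic ConvAC, or CP-model, is a mixture of product distributions. The deep one, or HT-model, places the variables at the leaves of a balanced binary tree and a hidden variable at each inner node. The two children of a node are drawn independently given its hidden variable. The \emph{width} is the largest number of values of a hidden variable. Our lower bounds apply to a larger class.

\begin{definition}
A \emph{circuit} is a directed acyclic graph of gates with at most two inputs each. A leaf is a nonnegative constant or a nonnegative function of one variable. The \emph{scope} of a gate is the set of variables below it. An inner gate is either a sum with nonnegative weights or a product of inputs with disjoint scopes. The \emph{size} is the number of gates. A distribution \emph{has size at most $s$} if a circuit of size at most $s$ computes a positive multiple of it.
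\end{definition}

These are the decomposable sum-product networks. An HT-model of width $r$ has size $O(Nr^2)$. Conditioning on values of variables does not increase size. Neither does marginalizing, since replacing each leaf of $x_i$ by its mean computes the mean of the output over $x_i$.

The following decomposition is standard \cite{Valiant,MM}. We will use the fact that its factors are again small circuits.

\begin{lemma}\label{lem:split}
Let $f(x_V)$ be computed by a circuit of size at most $s$, and let $1/2<p\le|V|$.
\begin{enumerate}
\item[(a)] $f$ is a sum of at most $s+1$ terms $g(x_B)h(x_{V\setminus B})$, where $p\le|B|<2p$ and $g,h$ are computed by circuits of size at most $s$.
\item[(b)] $f$ is a sum of at most $(s+1)^{|V|/p}$ product functions. Each has at most $|V|/p+1$ parts, all of size less than $2p$.
\end{enumerate}
The partitions may depend on the term.
\end{lemma}

\begin{proof}
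Suppose the output has scope of size at least $2p$. Walk down from it, always to an input of largest scope, and stop at the first gate $v$ whose scope $B$ has size less than $2p$. Then $|B|\ge p$.

Let $g$ be the function at $v$, and let $f'$ be the output when $v$ is replaced by the constant $0$. A product gate above $v$ has exactly one input leading to $v$, and the scope of its other input avoids $B$. Hence $f=gh+f'$, where $h$ is computed as follows: replace $v$ by $1$, and in each sum gate above $v$ delete the inputs not leading to $v$. The scope of this circuit avoids $B$.

Repeat with $f'$. Each round makes one more gate constant, so after at most $s$ rounds the remainder has scope of size less than $2p$. Enlarge that scope to size $\lceil p\rceil<2p$ if it is smaller, and take $h=1$. This proves (a). For (b), apply (a) to the factors $h$ until fewer than $p$ variables remain.
\end{proof}

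\section{Information Analysis of ConvACs}

\subsection{Information Theory}

\begin{definition}
A finite random variable $W$, jointly distributed with $X\sim P$, \emph{separates} $S$ if $X_S$ and $X_{S^c}$ are independent given $W$. Set
\[
C_0(P)=\max_{S\subseteq[N]}\ \min_{W\text{ separates }S}\log|\mathrm{range}(W)|,
\qquad
C_1(P)=\max_{S\subseteq[N]}\ \inf_{W\text{ separates }S}H(W).
\]
\end{definition}

Thus $2^{C_0}$ is the largest nonnegative rank of a matricization, and $C_1$ is the largest common entropy \cite{KLE} of a cut. If $W$ separates $S$, then $I(X_S;X_{S^c})\le I(X;W)\le H(W)$. Also $C_1\le C_0$. Each hidden variable of an HT-model separates the set of leaves below it.

\begin{definition}
$W$ \emph{isolates} $S$ if, given $W$, the block $X_S$ and the individual variables $x_i$, $i\notin S$, are mutually independent.
\end{definition}

Suppose $P$ is proportional to $\sum_wf_w$, where each $f_w$ is a product function for the partition into $S$ and singletons. Then the joint law proportional to $f_w(x)$ defines a $W$ that isolates $S$. If all sets of size at least $\gamma N$ can be isolated cheaply, then the parts of any partition into at most $1/\gamma$ parts can be made independent at the same cost: isolate the largest part. The case $\gamma=1/2$ covers all cuts.

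\begin{lemma}\label{lem:power}
Suppose $\TV(P,Q)\ge\delta$ for all $Q$ of size at most $s$. Then $\TV(P^{\otimes m},Q)\ge1-e^{-m\delta^2/2}$ for all $Q$ of size at most $s$.
\end{lemma}

\begin{proof}
Under $Q$, the law $Q'$ of one block given the earlier blocks has size at most $s$. Hence $\sum\sqrt{PQ'}\le(1-\TV(P,Q')^2)^{1/2}\le e^{-\delta^2/2}$. Summing out the blocks from last to first gives $1-\TV(P^{\otimes m},Q)\le\sum\sqrt{P^{\otimes m}Q}\le e^{-m\delta^2/2}$.
\end{proof}

\subsection{HT-Model Analysis}

The upper bound quantizes conditional laws, an idea familiar from probabilistic automata \cite{Rabin}.

\begin{theorem}\label{thm:upper}
Let $r=2^{C_0(P)}$ and $0<\varepsilon<1$. There is an HT-model $Q$ of width at most $(5N/\varepsilon)^{2r}$ with $\TV(P,Q)\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $v$ be a non-root node with leaf set $S$, and put $\eta=\varepsilon/(2N)$. The row space of the matricization at $S$ has dimension at most $r$. By the volume bound for $\ell_1$-nets, its probability vectors can be divided into at most $(1+2/\eta)^r\le(5N/\varepsilon)^r$ cells of total variation diameter at most $\eta$.

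Define labels from the leaves upward. At a leaf, $y_v$ is the input variable. At a node with children $v',v''$, put $y_v=(d_{v'},d_{v''})$. For non-root $v$, let $d_v$ be the cell containing the law of $X_{S^c}$ given $y_v$. This law lies in the row space because $y_v$ is a function of $X_S$. The law of $X_{S^c}$ given $d_v$ is an average of members of the same cell. So resampling $y_v$ from $P(y_v\mid d_v)$ changes the joint law of $(y_v,X_{S^c})$ by at most $\eta$.

Let $Q$ draw $y_{\rm root}$ from its law under $P$, and then draw each $y_v$ from $P(y_v\mid d_v)$, going down the tree. This is an HT-model with hidden variables $y_v$. Each step replaces one label $d_v$ on the current frontier by $y_v$. Under $P$, the other labels on the frontier are functions of $X_{S^c}$, so the step adds error at most $\eta$. There are fewer than $2N$ steps.
\end{proof}

\subsection{Moment Analysis}

Our first tool shows that a circuit close to a distribution of bounded density can realize only a thin set of moment tensors, even if its size is stretched exponential. For a distribution $Q$ on $\{\pm1\}^V$, put $x^J=\prod_{i\in J}x_i$ and
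\[
m_h(Q)=(\E_Q\,x^J)_{J\subseteq V,\,|J|=h}.
\]
For a bounded set $\K$, let $\rad\K=\sup_{y\in\K}\|y\|$. Its Gaussian width is $\omega(\K)=\E\sup_{y\in\K}\langle t,y\rangle$, where $t$ is a standard Gaussian vector. We use three standard facts.
\begin{enumerate}
\item[(F1)] Chevet's inequality \cite{Vershynin}: the set $\K\otimes\K'=\{y\otimes y':y\in\K,\,y'\in\K'\}$ has width $O(\omega(\K)\rad\K'+\omega(\K')\rad\K)$.
\item[(F2)] By Gaussian concentration, a union of $m$ sets of radius at most $R$ and width at most $w$ has width at most $w+R\sqrt{2\ln m}$.
\item[(F3)] If $0\le\varphi\le2^K$, $\E_U\varphi\le1$ and $K\ge1$, then $\|(\E_U\varphi x^J)_{|J|=h}\|\le2K^{h/2}$. Indeed, for $g$ of degree $h$ with $\E_Ug^2=1$, H\"older's inequality and hypercontractivity \cite{OD} give $\E_U\varphi g\le2^{K/(K+1)}\|g\|_{L^{K+1}}\le2K^{h/2}$.
\end{enumerate}

\begin{theorem}\label{thm:moment}
For each $k\ge1$ there is a constant $A_k$ with the following property. Let $s\ge1$ and $0<\varepsilon<1$, and suppose that
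\[
K=(2\log N+1)\log(2s+2)+\log(2/\varepsilon)\le N/4.
\]
Then there is a set $\K\ni0$ with
\[
\omega(\K)\le N\,(A_k\sqrt K\log N)^k
\]
such that $\dist(m_k(Q),\K)\le\varepsilon N^{A_k}$ for every $Q$ on $\{\pm1\}^N$ that has size at most $s$ and is within total variation $\varepsilon$ of some distribution $P\le2U$.
\end{theorem}

\begin{proof}
\emph{The sets.} Put $R=2\sqrt K\le\sqrt N$. A split $V=V'\sqcup V''$ is \emph{balanced} if both sides have size at most $2|V|/3$. Set $\K_0(V)=[-1,1]$. For $|V|=1$, set $\K_1(V)=[-1,1]$ and $\K_h(V)=\{0\}$ for $h>1$. For $|V|\ge2$ and $1\le h\le k$, set
\begin{equation}\label{eq:sets}
\K_h(V)=\{\|y\|\le R^h\}\ \cap\ \mathrm{conv}\bigcup_{\text{balanced splits}}\ \sum_{i=0}^h\K_i(V')\otimes\K_{h-i}(V'').
\end{equation}
The sum is a Minkowski sum, and $y'\otimes y''$ has entry $y'_{J'}y''_{J''}$ at $J'\cup J''$ and zero entries elsewhere. These sets are convex and symmetric. We take $\K=\K_k([N])$.

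\emph{Their width.} Put $u_h(V)=\omega(\K_h(V))/R^h$. Width is additive under Minkowski sums and is unchanged by taking convex hulls. There are at most $2^{|V|}$ splits, and each sum in \eqref{eq:sets} has radius at most $(h+1)R^h$. Apply (F1) to the terms with $0<i<h$ and (F2) to the union. For a constant $b=b(k)$ this gives
\[
u_h(V)\le\max_{\text{balanced splits}}\Big[u_h(V')+u_h(V'')+b\sum_{i=1}^{h-1}\big(u_i(V')+u_i(V'')\big)\Big]+b\sqrt{|V|}.
\]
It follows that $u_h(V)\le|V|(1+bd)^h$ whenever $|V|\le(3/2)^d$. This is clear for singletons. For the inductive step put $a=1+b(d-1)$; the right side is at most $|V|(a^h+bha^{h-1})\le|V|(a+b)^h$. Taking $d=\lceil\log_{3/2}N\rceil\le2\log N$ proves the width bound.

\emph{Unfolding the circuit.} By Lemma~\ref{lem:split}(a) with $p=|V|/3$, a distribution of size at most $s$ on $|V|\ge2$ variables is a mixture of at most $s+1$ products across balanced splits. Both factors again have size at most $s$. Starting from $Q$ and repeating, we obtain a tree of distributions $Q_\nu$ on sets $V_\nu$. It has depth at most $2\log N$ and at most $(2s+2)^{2\log N+1}$ nodes. Put
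\[
D_\nu=\{x:Q_\nu(x_{V_\nu})>2^{K-|V_\nu|}\},\qquad\beta_\nu=Q_\nu(D_\nu),\qquad D=\bigcup_\nu D_\nu.
\]
Since $U(D_\nu)\le2^{-K}$, we have $U(D)\le\varepsilon/2$, and so $Q(D)\le P(D)+\varepsilon\le2\varepsilon$.

To sample from $Q$, choose one mixture term at each visited node and visit both its factors. Fewer than $2N$ nodes are visited. Given that $\nu$ is visited, $x_{V_\nu}$ has law $Q_\nu$. Therefore
\begin{equation}\label{eq:visit}
\sum_\nu\Pr[\nu\text{ is visited}]\,\beta_\nu\le2N\,Q(D)\le4N\varepsilon.
\end{equation}
Applying (F3) to the density of $Q_\nu$ outside $D_\nu$ gives
\begin{equation}\label{eq:level}
\|m_h(Q_\nu)\|\le R^h+\beta_\nu N^{h/2}.
\end{equation}

\emph{The distance.} Let $e_\nu=\max_{h\le k}N^{-h/2}\dist(m_h(Q_\nu),\K_h(V_\nu))$, which is zero at the leaves. For a product we have
\[
m_h(Q_{\nu'}\otimes Q_{\nu''})=\sum_{i=0}^hm_i(Q_{\nu'})\otimes m_{h-i}(Q_{\nu''}).
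\]
Replace each factor by its nearest point in the corresponding set. Every factor of order $i$ has norm at most $N^{i/2}$, before and after replacement. So the sum moves by at most $(k+1)N^{h/2}(e_{\nu'}+e_{\nu''})$.

Averaging over the mixture at $\nu$ gives a point $y$ of the convex hull in \eqref{eq:sets}. If $\|y\|>R^h$, shrink it to norm $R^h$. By \eqref{eq:level}, this moves it by at most $\|y-m_h(Q_\nu)\|+\beta_\nu N^{h/2}$. The resulting point lies in $\K_h(V_\nu)$. Hence
\[
e_\nu\le\beta_\nu+(2k+2)\,\E[e_{\nu'}+e_{\nu''}].
\]
Unrolling this and using \eqref{eq:visit} gives $e_{\rm root}\le(2k+2)^{2\log N}\cdot4N\varepsilon$, which proves the theorem.
\end{proof}

\subsection{Product Analysis}\label{sec:product}

Our second tool defines quantities $z_e$ such that every large block of variables sees many of them, while a product over small blocks controls few. We place inner products on the edges of an expander, as in \cite{CDGM}.

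Fix $0<\gamma\le1/2$ and $0<\eta\le\gamma/2$, and put $\kappa=\gamma^2/2$. For some constant $\Delta$ and all large $N$, there is a $\Delta$-regular graph on $[N]$ whose nontrivial eigenvalues are at most $\eta\Delta$ in absolute value \cite{Friedman}. Let $E$ be its edge set and $n=|E|=\Delta N/2$. By the expander mixing lemma, a set $S$ of $\sigma N$ vertices spans a set $E(S)$ of $(\sigma^2\pm\eta\sigma)n$ edges. This has two consequences.
\begin{enumerate}
\item[(E1)] If $|S|\ge\gamma N$, then $|E(S)|\ge\kappa n$.
\item[(E2)] If all parts of a partition have size less than $2\eta N$, then at most $3\eta n$ edges lie inside parts. We call such a partition \emph{fine}.
\end{enumerate}

Let $q$ be a power of two with $2\le q\le n$, and choose $b$ so that $\Lambda=q^b\in[n^{40},n^{41}]$. The variable $x_u$ is a tuple of \emph{labels} $x_{u,e}\in\F_q^b$, one for each edge $e$ at $u$. The alphabet thus has size $M=\Lambda^\Delta=N^{\Theta(1)}$. For $e=uv$ define
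\[
z_e=\langle x_{u,e},x_{v,e}\rangle\in\F_q.
\]
Under $U$, the $z_e$ are independent. The next lemma adapts the two-party rectangle decompositions of \cite{GLMWZ,KMR} to many parts.

\begin{lemma}\label{lem:pieces}
A product set for a fine partition is a disjoint union of \emph{pieces} and an exceptional set of $U$-measure at most $n^{-4\eta n}$. Each piece has a set $I$ of at most $4\eta n$ edges such that, under the uniform law on the piece, $z_I$ is constant and
\begin{equation}\label{eq:decay}
|\E\chi(z)|\le n^{-6|J|}
\end{equation}
for every additive character $\chi$ of $\F_q^E$ with nonempty support $J\subseteq E\setminus I$.
\end{lemma}

\begin{proof}
Let $E_0$ be the set of edges inside parts. A \emph{state} is a nonempty product set together with a set $I\supseteq E_0$ of edges whose labels are all constant on it. Its \emph{weight} is $\Lambda^{-2|I|+|I\setminus E_0|/10}$. Splitting the given set according to the labels on $E_0$ gives states of total weight at most one.

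A state with $|I\setminus E_0|>\eta n$ is declared exceptional. Any other state $(\mathcal A_0,I)$, of weight $w$, is processed as follows. Suppose some part holds $t_j\ge1$ labels on edges outside $I$ that take one joint value on more than a $\Lambda^{-4t_j/5}$ fraction of $\mathcal A_j$. Remove those points, leaving a product set $\mathcal A_{j+1}$. The $t_j$ labels lie on distinct edges, because $E_0\subseteq I$. Add these edges to $I$ for the removed points only, and split those points according to the opposite labels. This gives at most $\Lambda^{t_j}$ new states, of total weight at most
\[
w\Lambda^{-9t_j/10}\le w\Lambda^{-1/10}\,\frac{|\mathcal A_j|-|\mathcal A_{j+1}|}{|\mathcal A_j|}.
\]
When no more removals are possible, the remaining set, if nonempty, is a piece with edge set $I$. By (E2), $|I|\le4\eta n$.

The fractions in the display sum to at most $1+\ln|\mathcal A_0|\le1+2n\ln\Lambda\le\Lambda^{1/10}$. So the states created from a state have total weight at most its own. The procedure terminates because new states have larger $I$. The exceptional states therefore have total weight at most one. Each has measure at most $\Lambda^{-2|I|}$, so their total measure is at most $\Lambda^{-\eta n/10}\le n^{-4\eta n}$.

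Now fix a piece and a character $\chi$. Every edge of $J$ joins two different parts. By a random choice, we can color the parts with two colors so that the set $J'\subseteq J$ of edges joining different colors has size $t\ge|J|/2$. Let $\xi$ and $\xi'$ be the labels of $J'$ held by the two colors. The parts are independent on the piece, and no removal is possible. Hence each value of $\xi$ or $\xi'$ has probability at most $\Lambda^{-4t/5}$.

We can write $\chi(z)=aa'\mathsf H(\xi,\xi')$, where $a,a'$ are signs depending on one color each and $\mathsf H$ is a Hadamard matrix of order $\Lambda^t$. The vectors $(\E\,a\one[\xi=y])_y$ and $(\E\,a'\one[\xi'=y])_y$ have norm at most $\Lambda^{-2t/5}$, and $\mathsf H$ has operator norm $\Lambda^{t/2}$. Thus $|\E\chi(z)|\le\Lambda^{-3t/10}\le n^{-6|J|}$.
\end{proof}

\section{Information Scaling Law of ConvACs}

We begin with binary variables. The target is the uniform distribution perturbed by a random polynomial of degree $2\ell+1$. Every cut leaves at most $\ell$ variables of each monomial on one of its sides, which makes the cut easy. The moments of the target nevertheless lie far from the set in Theorem~\ref{thm:moment}.

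\begin{theorem}\label{thm:bits}
For each $0<\alpha<1/2$ there is a constant $A\ge1$ such that, for all large $N$, some distribution $P$ on $\{\pm1\}^N$ has $C_0(P)\le A\log N$, while every $Q$ with $\TV(P,Q)\le N^{-A}$ has size greater than $2^{N^\alpha}$.
\end{theorem}

\begin{proof}
Choose $\ell\ge2$ with $\alpha<(\ell-1)/(2\ell+1)$. Put $k=2\ell+1$, $A=A_k+k$, $\varepsilon=N^{-A}$ and $s=\lfloor2^{N^\alpha}\rfloor$. Let $\K$ be the set from Theorem~\ref{thm:moment}. Here $K=O(N^\alpha\log N)$, so
\begin{equation}\label{eq:thin}
\omega(\K)\le N^{1+\alpha k/2+o(1)}=o(N^{(\ell+1)/2}).
\end{equation}

\emph{The target.} Let $T(x)=\sum_{|J|=k}t_Jx^J$, with independent standard Gaussian coefficients. The monomials with exactly $h$ variables in $S$ sum to
\[
T_{S,h}=\sum_{J\subseteq S,\,|J|=h}x^Jg_{S,J}(x_{S^c}).
\]
Put $\lambda_0=2N^{(k+\ell)/2}$. For $h\le\ell$, a point $x$ and signs $\sigma_J$, the sum $\sum_J\sigma_Jg_{S,J}(x_{S^c})$ is a centered Gaussian of variance at most $N^k$. It exceeds $\lambda_0$ with probability at most $e^{-2N^\ell}$. There are at most $(\ell+1)4^N2^{N^\ell}$ choices of $(S,h,x,\sigma)$. So with probability $1-o(1)$,
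\begin{equation}\label{eq:sup}
\sum_{J\subseteq S,\,|J|=h}|g_{S,J}(x_{S^c})|\le\lambda_0\qquad\text{for all }S,\ x\text{ and }h\le\ell.
\end{equation}
Also $\frac12\binom Nk\le\|t\|^2\le N^k$ with probability $1-o(1)$. By Markov's inequality, $\sup_{y\in\K}\langle t,y\rangle\le2\omega(\K)$ with probability at least $1/2$. Fix $t$ with all these properties, and define
\[
\lambda=(k+1)\lambda_0,\qquad P=(1+T/\lambda)\,U.
\]
For $h>\ell$ we have $T_{S,h}=T_{S^c,k-h}$ with $k-h\le\ell$. Hence \eqref{eq:sup} gives $|T|\le\lambda$. Since $\E_UT=0$, $P$ is a distribution with $P\le2U$.

\emph{Every cut is easy.} We have $\lambda+T=\sum_{h=0}^k(\lambda_0+T_{S,h})$. For $h\le\ell$,
\[
\lambda_0+T_{S,h}=\Big(\lambda_0-\sum_J|g_{S,J}|\Big)+\sum_J\Big[(1+x^J)\max(g_{S,J},0)+(1-x^J)\max(-g_{S,J},0)\Big].
\]
This is a sum of at most $2N^\ell+1$ nonnegative products across the cut. For $h>\ell$, exchange $S$ and $S^c$. Thus $2^{C_0(P)}\le(k+1)(2N^\ell+1)\le N^A$.

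\emph{Every small circuit fails.} Suppose $Q$ has size at most $s$ and $\TV(P,Q)\le\varepsilon$. Then
\[
\E_QT\ge\E_PT-2\lambda\varepsilon=\|t\|^2/\lambda-o(1)=\Omega(N^{(\ell+1)/2}).
\]
But Theorem~\ref{thm:moment} gives $\E_QT=\langle t,m_k(Q)\rangle\le2\omega(\K)+\|t\|\varepsilon N^{A_k}\le2\omega(\K)+1$. This contradicts \eqref{eq:thin}.
\end{proof}

Let $s(N,C)$ be the least $s$ such that every distribution on $N$ bits with $C_0\le C$ is within total variation $1/N$ of a distribution of size at most $s$.

\begin{theorem}[Information scaling law]\label{thm:law}
There is an absolute constant $c>0$ such that, for all large $N$ and $\log\log N\le C\le\log N$,
\[
cC\le\log\log s(N,C)\le2C+O(1).
\]
The upper bound is achieved by HT-models.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives $\log s(N,C)=O(2^C\log N)=O(2^{2C})$. For the lower bound, use Theorem~\ref{thm:bits} with $\alpha=1/6$ on $N'=\lfloor2^{C/A}\rfloor$ bits, and make the other bits constant. The resulting distribution has $C_0\le C$, and $1/N\le(N')^{-A}$. Marginalizing an approximation to the $N'$ bits gives $\log\log s(N,C)\ge\frac16\log N'=\Omega(C)$.
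\end{proof}

Every distribution on $[M]^N$ has size $O(NM^N)$. We next show that logarithmic information does not improve this bound, apart from the constant in the exponent.

\begin{theorem}\label{thm:max}
For each $0<\gamma\le1/2$ there is $c>0$ such that, for all large $N$, some distribution $P$ on $[M]^N$ with $M=N^{\Theta(1)}$ has the following properties. Every set of at least $\gamma N$ variables is isolated by a hidden variable with $N^{O(1)}$ values, so $C_0(P)=O(\log N)$. Every circuit for $P$ has size at least $M^{cN}$.
\end{theorem}

\begin{proof}
\emph{The target.} Put $\kappa=\gamma^2/2$ and $\rho=\lceil8/\kappa^3\rceil$. Choose $\rho n$ independent random equations $z_e+z_{e'}+z_{e''}=a$ over $\F_2$ in $n$ unknowns, each with a uniform triple and a uniform right side. Let $v(z)$ count the violated equations.

Fix a set of at least $\kappa n$ unknowns and an assignment. Each equation lies in that set and is violated with probability at least $\kappa^3/4$. Since $4^ne^{-\rho n\kappa^3/4}=o(1)$, with high probability every such set supports an unsatisfiable subsystem.

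We also use the theorem of Grigoriev and Schoenebeck \cite{Grigoriev,Schoenebeck}, in the following form. Write $\chi_J=(-1)^{\sum_{e\in J}z_e}$. There is $\beta=\beta(\rho)>0$ such that, with high probability, some linear functional $\pE$ on real functions of $z$ satisfies
\[
\pE1=1,\qquad\pE v=0,\qquad|\pE\chi_J|\le1\ \text{ for all }J,
\]
and $\pE g\ge0$ for every $g\ge0$ that depends on at most $\beta n$ unknowns. (We set $\pE\chi_J=0$ for $|J|>\beta n$.)

Use the construction of Section~\ref{sec:product} with $q=2$ and $\eta=\min(\gamma/2,\beta/8)$. Fix a system with both properties whose unknowns are the $n$ edge values $z_e$. Define
\[
F=v-1\ge0,\qquad P(x)\propto F(z(x)).
\]

\emph{Every large set is easy.} Let $|S|\ge\gamma N$, and let $v_S$ count the violated equations supported on $E(S)$. This is a function of $x_S$, and $v_S\ge1$ by (E1). Now $F$ is $v_S-1$ plus the violation indicators of the other equations. Each indicator is a sum of at most $\Lambda^6$ terms that prescribe six labels. Each such term is a product of functions of single variables. So a hidden variable with at most $1+\rho n\Lambda^6$ values isolates $S$.

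\emph{Every small circuit fails.} Put $\psi=\sum_J(\pE\chi_J)\chi_J$. Then $|\psi|\le2^n$ and $\pE g=2^{-n}\sum_zg(z)\psi(z)$. For functions $f$ of $x$, define $\Phi(f)=\E_U[f\,\psi(z)]$. Under $U$, the law of $z$ is $2^{-n}\prod_e(1+\chi_{\{e\}}/\Lambda)$. The absolute Fourier coefficients of $F$ sum to at most $\rho n+1$. Hence
\begin{equation}\label{eq:neg}
\Phi(F\circ z)=\pE\Big[F\prod_e(1+\chi_{\{e\}}/\Lambda)\Big]\le-1+(\rho n+1)\big((1+1/\Lambda)^n-1\big)\le-\tfrac12.
\end{equation}

Consider a piece from Lemma~\ref{lem:pieces}, and let $g$ be the indicator of its value of $z_I$. Here $|I|\le\beta n/2$. By Fourier inversion, the mean of $\psi(z)$ on the piece is
\[
2^{|I|}\,\pE\Big[g\Big(1+\sum_{\emptyset\ne J\subseteq E\setminus I}c_J\chi_J\Big)\Big],\qquad|c_J|\le n^{-6|J|}.
\]
For $|J|\le\beta n/2$, the functions $g(1\pm\chi_J)$ are nonnegative and depend on at most $\beta n$ unknowns. So $|\pE g\chi_J|\le\pE g$. Since $\sum_J|c_J|\le1$, these terms and the leading term have a nonnegative sum. For larger $J$ we use $|\pE g\chi_J|\le1$, which holds because the absolute Fourier coefficients of $g$ sum to one. The mean is therefore at least $-4^nn^{-3\beta n}$. Adding the exceptional set, every product set $\mathcal A$ for a fine partition satisfies
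\begin{equation}\label{eq:pos}
\Phi(\one_{\mathcal A})\ge-4^nn^{-3\beta n}-2^nn^{-4\eta n}\ge-n^{-3\eta n}.
\end{equation}

If $P$ has size at most $s$, then Lemma~\ref{lem:split}(b) with $p=\eta N$ writes $F\circ z$ as a sum of at most $(s+1)^{1/\eta}$ product functions for fine partitions. Each is at most $\max F\le\rho n$. Combining \eqref{eq:layer}, \eqref{eq:neg} and \eqref{eq:pos} gives
\[
(s+1)^{1/\eta}\,\rho n\,n^{-3\eta n}\ge\tfrac12.
\]
Thus $s\ge n^{2\eta^2n}=M^{\Omega(N)}$.
\end{proof}

Since $F=v-1$, this distribution is a CP-model of polynomial width if a single negative weight is allowed.

The test $\psi$ takes very large values, so that proof does not tolerate constant error. For constant error we use a count of rare events instead. Each small circuit leaves this count with nearly its Poisson variance, while the target has a smaller variance. The argument is in the spirit of the anti-concentration bound for large rectangles in \cite{CR}.

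\begin{theorem}\label{thm:robust}
The following hold for all large $N$, with alphabets of size $M=N^{\Theta(1)}$.
\begin{enumerate}
\item[(a)] For each $0<\gamma\le1/2$ there are constants $c,\delta>0$ and a distribution $P$ on $[M]^N$ with the following properties. Every set of at least $\gamma N$ variables is isolated by some $W$ with $H(W)=O(\log^2N)$. Every $Q$ of size at most $M^{cN}$ has $\TV(P,Q)\ge\delta$.
\item[(b)] There are an absolute constant $c>0$ and a distribution $P$ on $[M]^N$ with $C_1(P)=O(\log^3N)$ such that every $Q$ of size at most $2^{cN}$ has $\TV(P,Q)\ge1-1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The target.} Put $\kappa=\gamma^2/2$, $\theta=\kappa/48$ and $\eta=\theta/20$. Use the construction of Section~\ref{sec:product}, with $q$ chosen so that $40\ln n\le\kappa n/q<80\ln n$. Let $Y$ count the edges with $z_e=1$. Under $U$ it is binomial, with success probability $\pi=(1-1/\Lambda)/q$. Set
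\[
\lambda=\frac{n\pi}{1-\pi}=(1+o(1))\frac nq=\Theta(\log n),\qquad a=\lceil\kappa\lambda/4\rceil,\qquad j=\lceil3\lambda\rceil,
\]
and define
\[
P(x)\propto\one[Y\ge a]\binom{Y-a}{j}.
\]
The right side is at most $n^j$ and has $U$-mean at least $\pi^{a+j}$. Hence
\begin{equation}\label{eq:density}
P\le2^{O(\log^2n)}\,U.
\end{equation}

\emph{Every large set is easy.} Let $|S|\ge\gamma N$, and let $Y_S$ count the edges of $E(S)$ with $z_e=1$. By (E1), $\E_UY_S\ge\kappa n\pi\ge2a$. Chernoff's bound gives $U(Y_S<a)\le e^{-\kappa n\pi/8}\le n^{-2}$. The density of $P$ is a nondecreasing function of the independent indicators $\one[z_e=1]$. So Harris's inequality gives $P(Y_S<a)\le n^{-2}$.

On the event $Y_S\ge a$, which depends only on $x_S$, Vandermonde's identity reads
\[
\binom{Y-a}{j}=\sum_{J\subseteq E\setminus E(S),\,|J|\le j}\binom{Y_S-a}{j-|J|}\prod_{e\in J}\one[z_e=1].
\]
Expand each indicator over the values of its two labels. This gives at most $(1+n\Lambda^2)^j$ product functions for the partition into $S$ and singletons. On the event $Y_S<a$, use one term for each point $x$. The index $W$ of the term isolates $S$, and
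\[
H(W)\le1+j\log(1+n\Lambda^2)+n^{-2}\cdot2n\log\Lambda=O(\log^2N).
\]

\emph{The target has small variance.} Put $y_0=a+j$. For $y_0\le y\le n$, the ratio of successive probabilities gives
\[
(y+1-y_0)\,P(Y=y+1)=g(y)\,P(Y=y),\qquad g(y)=\lambda\Big(1-\frac yn\Big)\Big(1-\frac a{y+1}\Big).
\]
Summing this identity with weights $1$ and $y-y_0$ yields, under $P$,
\[
\E Y-y_0=\E g(Y),\qquad\Var Y=\E g(Y)+\Cov(g(Y),Y).
\]
Since $g\le\lambda$, we have $\E Y+1\le5\lambda$. Jensen's inequality then gives $\E g(Y)\le\lambda-a/5$. Also $g(y+1)-g(y)\le\lambda a/j^2\le a/(9\lambda)$, so $\Cov(g(Y),Y)\le\frac a{9\lambda}\Var Y$. Therefore
\begin{equation}\label{eq:var}
\Var_PY\le\frac{\lambda-a/5}{1-a/(9\lambda)}\le\lambda-\frac a{12}\le(1-\theta)\lambda.
\end{equation}

\emph{A bounded test.} Let $Z$ be standard normal. Choose a constant $\tau$ with $\E\min(Z^2,\tau)\ge1-\theta/5$, and put
\[
\varphi=\min\{(Y-\E_PY)^2/\lambda,\ \tau\}.
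\]
By \eqref{eq:var}, $\E_P\varphi\le1-\theta$.

On a piece from Lemma~\ref{lem:pieces}, the nontrivial character means in \eqref{eq:decay} sum in absolute value to at most $(1+qn^{-6})^n-1\le1/n$. So $z_{E\setminus I}$ is within total variation $1/n$ of uniform. Up to that error, $Y$ is a constant plus a binomial variable of variance $\sigma^2\lambda$, where $\sigma^2\ge1-4\eta-o(1)$. As a function of $Y$, the test $\varphi$ has variation at most $2\tau$. The Berry--Esseen theorem now shows, uniformly over pieces, that the mean of $\varphi$ is at least
\begin{equation}\label{eq:wide}
\inf_{u\in\mathbb R}\E\min\{(u+\sigma Z)^2,\tau\}-o(1)\ge(1-\theta/5)^2-o(1)\ge1-\theta/2.
\end{equation}
Here the infimum is attained at $u=0$, because the normal density is symmetric and unimodal.

\emph{Every small circuit fails.} Let $Q$ have size at most $s$, where $s+1\le n^{\eta^3n/2}$, and put $\varepsilon=\TV(P,Q)$ and $\Gamma=n^{\eta^2n}$. By Lemma~\ref{lem:split}(b) with $p=\eta N$,
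\[
Q=\sum_iw_i\bigotimes_BQ_{i,B}
\]
is a mixture of at most $\sqrt\Gamma$ terms, each for a fine partition with at most $2/\eta$ parts. Let $D_{i,B}$ be the event that the density of $Q_{i,B}$ with respect to the uniform law exceeds $\Gamma$. The union $D$ of these events has $U(D)\le2/(\eta\sqrt\Gamma)$. By \eqref{eq:density}, $P(D)=o(1)$, and so $Q(D)\le\varepsilon+o(1)$.

Set each $Q_{i,B}$ to zero on $D_{i,B}$. This removes mass at most $Q(D)$ from the mixture. The density of the $i$-th term is now a product function bounded by $w_i\Gamma^{2/\eta}$. Apply \eqref{eq:layer} and Lemma~\ref{lem:pieces} to each term. The exceptional sets carry total mass at most $\Gamma^{2/\eta}n^{-4\eta n}=o(1)$. Thus $Q$ dominates a nonnegative combination of uniform laws on pieces, of total mass at least $1-\varepsilon-o(1)$. By \eqref{eq:wide},
\[
(1-\varepsilon-o(1))(1-\theta/2)\le\E_Q\varphi\le1-\theta+\tau\varepsilon.
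\]
Hence $\varepsilon\ge\delta:=\theta/(3\tau+3)$. Since $n^{\eta^3n/2}=M^{\Omega(N)}$, this proves (a).

For (b), take $\gamma=1/2$ and $m=\lceil2\delta^{-2}\ln N\rceil$. Use $m$ independent copies of the distribution from (a), each on $N'=\lfloor N/m\rfloor$ variables, and make any remaining variables constant. A cut can be separated within each copy, at total entropy $O(m\log^2N)=O(\log^3N)$. Lemma~\ref{lem:power} gives distance at least $1-1/N$ for all sizes up to $(N')^{\Omega(N')}=2^{\Omega(N)}$.
\end{proof}

\section{Conclusion}

The information across cuts bounds the size of a probabilistic ConvAC only at a doubly exponential rate, and no choice of depth or architecture changes the form of this law. With signed weights, small ranks across cuts can be assembled into a small network. With probabilities, each cut can have a short explanation while no small network provides those explanations together. Since $C_0$ does not increase under conditioning on variables or marginalizing, the hardness in Theorems~\ref{thm:bits} and~\ref{thm:max} is also invisible to the cuts of every restriction of the target.

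Two questions remain open. We have not determined the leading constant in Theorem~\ref{thm:law}. We also do not know whether one distribution can combine binary variables, $C_0=O(\log N)$, and exponential hardness at constant error.

\end{document}
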